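# Linear recurrent neural networks learn to integrate one mode at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network that integrates its input has to acquire the right dynamical modes through training. Bordelon, Cotler, Pehlevan and Zavatone-Veth argued that a linear RNN learning a leaky integrator from small weights obeys reduced equations for one outlier eigenvalue. How several outliers emerge was left open. We prove their reduction and extend it to any number of outliers, starting from dense Gaussian weights and uniformly in the width. As the initialization scale vanishes, training follows orbits of networks with one, two, three, … neurons. These orbits are separated by plateaus whose durations we compute, and the neurons are recruited along Lanczos-type vectors of the initial weights. For general targets we assume a regularity condition on the small networks. We obtain unconditional results for every damped oscillator, and for every positive mixture of exponentials whose rates lie in a compact subset of $(0,\infty)$. For a continuum of timescales, the plateaus form a power-law learning curve whose exponent is given by a harmonic measure.

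## I. Introduction

The eigenvalues of a linear recurrent neural network (RNN) determine what it can remember and for how long. This is the basis of integrator models in neuroscience [1] and of linear sequence models in machine learning [2]. A theory of learning in these networks should say which eigenvalues move during training, when they move, and along which paths.

Bordelon et al. [3] addressed this question for RNNs trained to filter white noise. For an exponential target and a small initialization scale $\sigma$, they derived a planar system for a single outlier by a leading-order approximation. For an oscillatory target, their simulations showed two outliers that appear in turn and then collide, but their theory required both to be planted at initialization. They treated targets with several timescales by simulation only.

Other analyses simplify the problem in different ways. They assume a task that depends only on a fixed point [4], symmetric recurrent weights [5], weights aligned with the task [6], or a low-rank parameterization [7]. Vastola and Rajan [8] extend the single-outlier approximation to noisy networks. Diaz-Ortiz et al. [9] locate several outliers at Bayesian equilibrium, rather than along a training trajectory. For feedforward networks there is a developed picture of learning as a passage from saddle to saddle [10–13]. We know of no corresponding theorem for the trajectory of a dense, randomly initialized RNN.

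Here we prove such a theorem (Theorem 1). It gives the limiting trajectory, the time of every transition, and the subspace in which learning takes place. We apply it to all leaky integrators and all damped oscillators, with no warm start. We then treat positive mixtures of finitely or infinitely many exponentials (Theorem 2).

The chain of orbits we use is modeled on greedy low-rank learning [11,12], and it resembles degree-by-degree algorithms for rational approximation [14]. Separating large from small singular directions is a standard device in matrix factorization [15]. Our main new tool is an equation for the coupling between the learned modes and the random bulk. It stays accurate at order $\sigma$ through each transition, which lets us pass any number of saddles.

## II. Setup

We use the model of Ref. [3], with all weights divided by $\sqrt N$. A network $\theta=(A,u,v)$ with $N$ neurons implements the filter $f_\theta(t)=v^\top e^{-(I-A)t}u$. It is *stable* if all eigenvalues of $A$ have real part below $1$. For a target $f_\star\in L^2(0,\infty)$, training is the gradient flow

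$$
\dot\theta=-\tfrac12\nabla L,\qquad L=\int_0^\infty (f_\theta-f_\star)^2\,dt,\qquad \theta(0)=\sigma\,(A_0,u_0,v_0). \tag{1}
$$

Dots are derivatives in the training time $s$. The entries of $A_0,u_0,v_0$ are independent $\mathcal N(0,1/N)$ variables. This is Eq. (11) of Ref. [3] with $\gamma=1$; other values of $\gamma$ amount to replacing $f_\star$ by $\gamma f_\star$. We write

$$\ell=\log(1/\sigma),\qquad \|\theta\|=\|A\|_{\rm op}+|u|+|v|.$$

Hats denote Laplace transforms. The *degree* of a filter is that of the rational function $\hat f$. A $k$-neuron network is *minimal* if its filter has degree $k$, or equivalently if $(A,u)$ and $(A^\top,v)$ are both controllable. Two minimal networks with the same filter are related by a unique change of basis [16].

It is useful to put the flow in factored form. Define

$$
X=[\,u\ \ A\,],\quad Y=[\,v\ \ A^\top],\quad 
\tilde u(z)=\begin{pmatrix}1\\(z-A)^{-1}u\end{pmatrix},\quad 
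\tilde v(z)=\begin{pmatrix}1\\(z-A^\top)^{-1}v\end{pmatrix}.
$$

Let $r=f_\star-f_\theta$ and $R(z)=\hat r(1-z)$. Let $\oint$ denote $\frac1{2\pi i}\oint dz$ over a circle in $\{\operatorname{Re}z<1\}$ enclosing $0$ and the spectrum of $A$. Then $\dot\theta$ is the gradient of $\oint R(z)\,v^\top(z-A)^{-1}u$ at fixed $R$. Since $X\tilde u=z(z-A)^{-1}u$ and $Y\tilde v=z(z-A^\top)^{-1}v$, we obtain

$$
\dot X=YM,\qquad \dot Y=XM^\top,\qquad M=\oint \frac{R(z)}{z}\,\tilde v(z)\tilde u(z)^\top . \tag{2}
$$

Hence $\mu=XX^\top-YY^\top$ is conserved. We call a network *balanced* if $\mu=0$.

## III. Learning one mode at a time

### A. The reduced networks

Let $\mathcal B_k$ be the set of stable, minimal, balanced networks with $k$ neurons. The set $\mathcal B_0$ contains only the empty network. The following lemma is proved in Appendix A. The facts about balanced realizations are classical [17], and the divisibility condition is that of Meier and Luenberger [18].

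**Lemma 1.**

*(a) The flow preserves $\mathcal B_k$. Elements of $\mathcal B_k$ with the same filter differ by an orthogonal change of basis. They have the least Euclidean norm among minimal networks with that filter.*

*(b) Each network in $\mathcal B_k$ has a unique symmetric orthogonal matrix $J$ with $A^\top=JAJ$ and $v=Ju$. This matrix depends continuously on the network.*

*(c) A stable minimal network is a critical point of $L$ if and only if $R(z)/\det(z-A)^2$ is analytic in $\operatorname{Re}z<1$. At a critical point in $\mathcal B_k$, we have $M=\Lambda\,\tilde Jnn^\top$, where $\tilde J=1\oplus J$, $n$ is a unit vector spanning $\ker X$, and*

$$
\Lambda=\det(AA^\top+uu^\top)\,\frac{R(z)}{\det(z-A)^2}\bigg|_{z=0}. \tag{3}
$$

If $A$ is invertible, then $\Lambda=\hat r(1)(1+|A^{-1}u|^2)$. For the empty network, $\Lambda=\hat f_\star(1)$.

Suppose that $\theta_k\in\mathcal B_k$ is a local minimum of $L$ with $\Lambda\ne0$. Append a neuron with zero weights to obtain $\theta_k\oplus0$. By (2), the linearized dynamics of the new weights decouple from those of the old weights, and their eigenvalues are $\Lambda$, $-\Lambda$ and zeros. So $\theta_k\oplus0$ has exactly one unstable direction. The two branches of its unstable manifold differ only by the sign of the new neuron. Let $\Theta_{k+1}(s)$ be an orbit along either branch. It is balanced because $\mu$ is conserved.

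**Definition.** Let $\theta_0$ be the empty network. The target is *regular through order $K$* if, successively for $k=0,\dots,K-1$:

1. $\Lambda(\theta_k)\neq0$.
2. As $s\to\infty$, the orbit $\Theta_{k+1}(s)$ converges to some $\theta_{k+1}\in\mathcal B_{k+1}$.
3. Every $(k+1)$-neuron network near $\theta_{k+1}$ with a different filter has strictly larger loss.

This condition involves neither $N$ nor $\sigma$. For a regular target we set

$$
\lambda_k=|\Lambda(\theta_k)|,\qquad J_0=1,\qquad J_{k+1}=\operatorname{sign}\Lambda(\theta_k),\qquad \tau_k=\sum_{j<k}\frac1{\lambda_j}, \tag{4}
$$

with $\tau_{K+1}=\infty$ if $\lambda_K=0$.

### B. Dynamics from small initial weights

The signs $J_k$ and the initial weights define orthonormal vectors $e_k=b_k/|b_k|$ through

$$
b_1=u_0+J_1v_0,\qquad b_{k+1}=\Pi_k^\perp\,(A_0+J_kJ_{k+1}A_0^\top)\,e_k . \tag{5}
$$

Here $\Pi_k$ projects onto the span of $e_1,\dots,e_k$, and $\Pi_k^\perp=I-\Pi_k$. If all signs are positive, (5) is the Lanczos recursion for $A_0+A_0^\top$.

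For a $k$-neuron network $\vartheta=(A',u',v')$, let

$$D_k(\theta,\vartheta)=\min_U\|\theta-(UA'U^\top,Uu',Uv')\|,$$

where $U$ ranges over isometries from $\mathbb R^k$ onto the range of $\Pi_k$.

**Theorem 1.** *Let $f_\star$ be regular through order $K$. For $1\le k\le K$, fix a compact interval $I_k\subset(\tau_{k-1},\tau_{k+1})$, where $I_1$ may also contain $0$. For every $\epsilon>0$ there is $\sigma_0>0$ with the following property. For all $\sigma<\sigma_0$ and all $N\ge K$, with probability at least $1-\epsilon$, there are times $T_1,\dots,T_K$ such that*

$$
\Big|\frac{T_k}{\ell}-\tau_k\Big|\le\epsilon,\qquad 
\sup_{s/\ell\in I_k}D_k\big(\theta(s),\Theta_k(s-T_k)\big)\le\epsilon\qquad(1\le k\le K).
$$

The intervals may overlap, so the theorem describes the whole trajectory up to any time $\tau\ell$ with $\tau<\tau_{K+1}$. The approximation is in operator norm. In the $k$th window, therefore, $k$ eigenvalues of $A(s)$ track those of $\Theta_k$ and all others tend to zero. Since $\sigma_0$ does not depend on $N$, the width may be sent to infinity first.

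The proof is in Appendices B and C. It shows that the $k$ active neurons couple to the bulk through just two vectors, $\xi$ and $\eta$. To leading order they obey $\dot\xi=\rho\eta$ and $\dot\eta=\rho\xi$, with $|\rho|\approx\lambda_k$ on the plateau. The growing combination becomes the next neuron. That neuron brings its own initial couplings to the bulk, which are still of size $\sigma$, and the growth starts afresh. This is why the waiting times in (4) add. In a two-layer linear feedforward network, by contrast, all modes grow in parallel from the start [10].

The next criterion, proved in Appendix A, establishes regularity without solving any differential equation. We call a filter *critical* if its minimal realizations are critical points.

**Proposition 1.** *Suppose that there is exactly one critical filter of each degree $k\le K$, and that $\Lambda\neq0$ for those of degree below $K$. Then $f_\star$ is regular through order $K$, and $\theta_k$ realizes the best approximation to $f_\star$ of degree at most $k$.*

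If $f_\star$ has degree $K$, then it is the only critical filter of degree $K$. Indeed, by Lemma 1(c) the numerator of $\hat r$ has $2K$ zeros, while its degree is below $2K$.

## IV. Learning a leaky integrator

For $f_\star=e^{-c_\star t}$ we have $\Lambda(\theta_0)=1/(1+c_\star)$, so Proposition 1 applies with $K=1$.

**Corollary 1.** *For every $c_\star>0$, Theorem 1 holds with $\tau_1=1+c_\star$ and $\tau_2=\infty$. The orbit $\Theta_1=(1-\kappa,u,u)$ runs from $(\kappa,u)=(1,0)$ to $(c_\star,1)$ and solves*

$$
\dot\kappa=u^2\Big(\frac{u^2}{4\kappa^2}-\frac1{(\kappa+c_\star)^2}\Big),\qquad 
\dot u=u\Big(\frac1{\kappa+c_\star}-\frac{u^2}{2\kappa}\Big).
$$

This is Eq. (24) of Ref. [3], up to a factor of two in the unit of time. The single-outlier reduction is thus the first case of Theorem 1.

## V. Learning an oscillator

Now take $f_\star=e^{-c_\star t}\cos\omega_\star t$ with $c_\star,\omega_\star>0$. By Lemma 1(c), the filter $ae^{-\kappa t}$ is critical exactly when $\hat r(\kappa)=\hat r'(\kappa)=0$. With $x=\kappa+c_\star$, these conditions read

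$$
a=\frac{2\kappa x}{x^2+\omega_\star^2},\qquad x^3-2c_\star x^2-3\omega_\star^2x+2c_\star\omega_\star^2=0. \tag{6}
$$

The cubic is positive at $0$ and negative at $c_\star$. It has one negative root, one in $(0,c_\star)$, and one above $c_\star$. Hence there is exactly one critical filter of degree one.

The cubic also gives $x(x^2-2c_\star x-\omega_\star^2)=2\omega_\star^2\kappa>0$, which means that $a>1$. Because $\hat r$ has a double zero at $\kappa$,

$$
\hat r(p)=\frac{(1-a)(p-\kappa)^2}{[(p+c_\star)^2+\omega_\star^2](p+\kappa)} .
$$

Equation (3) now gives $\Lambda(\theta_1)<0$, while $\Lambda(\theta_0)=\hat f_\star(1)>0$. So Proposition 1 applies with $K=2$.

**Corollary 2.** *For all $c_\star,\omega_\star>0$, Theorem 1 holds with $J_1=1$, $J_2=-1$, $\tau_3=\infty$, and*

$$
\tau_1=\frac{(1+c_\star)^2+\omega_\star^2}{1+c_\star},\qquad 
\tau_2=\tau_1+\frac{[(1+c_\star)^2+\omega_\star^2](1+\kappa)}{(a-1)[a+(1-\kappa)^2]},
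$$

*where $(a,\kappa)$ is the solution of (6) with $\kappa>0$.*

A single real outlier first travels to $1-\kappa$ and waits there. Along $\Theta_2$, the two eigenvalues then move from $\{1-\kappa,0\}$ to $1-c_\star\pm i\omega_\star$. If $\kappa\ne1$, they begin real and distinct and end as a conjugate pair, so they must collide.

For the parameters $(c_\star,\omega_\star)=(0.1,1)$ of Fig. 3 in Ref. [3], we find $1-\kappa\approx-0.70$, $\tau_1\approx2.01$ and $\tau_2\approx8.94$. This accounts for the observation that the first outlier leaves along the negative real axis, away from both target eigenvalues.

## VI. Learning multi-timescale targets

We now consider

$$
f_\star(t)=\int e^{-ct}\,d\nu(c), \tag{7}
$$

where $\nu$ is a finite positive measure on $[c_-,c_+]\subset(0,\infty)$ with $n_\star\le\infty$ support points. We assume neither uniqueness of critical filters nor regularity.

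Let $\mathcal P_k\subset\mathcal B_k$ consist of the networks with $J=I$. They have $A=A^\top$ and $u=v$. Their filters are $\sum_{i\le k}a_ie^{-\kappa_it}$, with positive $a_i$ and distinct positive $\kappa_i$. For such a network, put

$$B(p)=\prod_i\frac{p-\kappa_i}{p+\kappa_i}.$$

**Proposition 2.** *Let $k\le n_\star$ be finite. Every orbit in $\mathcal P_k$ converges to a critical point in $\mathcal P_k$. There is a compact set $\mathcal A_k\subset\mathcal P_k$, invariant under the flow and under $O(k)$, that attracts all compact subsets of $\mathcal P_k$. If $k<n_\star$, every critical point in $\mathcal P_k$ has $\kappa_i\in[c_-,c_+]$ and*

$$
\Lambda=\frac{\det(A^2+uu^\top)}{\prod_i(1+\kappa_i)^2}\int\frac{B(c)^2\,d\nu(c)}{1+c}>0,\qquad 
L=\iint\frac{B(c)^2B(c')^2}{c+c'}\,d\nu(c)\,d\nu(c'). \tag{8}
$$

The proof is in Appendix D. Let $\lambda_k^-\le\lambda_k^+$ and $L_k^-\le L_k^+$ be the extreme values of $\Lambda$ and $L$ over the critical points in $\mathcal P_k$. Orbits in $\mathcal A_k$ approach critical points in both time directions, so $L_k^-\le L\le L_k^+$ on $\mathcal A_k$. In particular, if $n_\star$ is finite, every network in $\mathcal A_{n_\star}$ realizes $f_\star$.

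**Theorem 2.** *Let $f_\star$ be any target of the form (7), and take all signs in (5) positive. Fix a finite $K\le n_\star$ and $\epsilon>0$. There is $\sigma_0>0$ such that for all $\sigma<\sigma_0$ and all $N\ge K$, with probability at least $1-\epsilon$, there are times $0=T_0<\dots<T_K$ and $S\in[1/\epsilon,\epsilon\ell]$ with these properties:*

1. *For $k<K$, $\;1/\lambda_k^+-\epsilon\le(T_{k+1}-T_k)/\ell\le1/\lambda_k^-+\epsilon$.*
2. *For $1\le k\le K$, some orbit $\Theta$ in $\mathcal P_k$ satisfies $D_k(\theta(s),\Theta(s-T_k))\le\epsilon$ whenever $|s-T_k|\le S$.*
3. *For $k<K$, $\;D_k(\theta(s),\mathcal A_k)\le\epsilon$ on $[T_k+S,\,T_{k+1}-S]$.*

*If $K=n_\star$, the last bound also holds for $k=K$ on $[T_K+S,\,T_K+\ell/\epsilon]$.*

Positive mixtures are therefore learned by adding one real outlier at a time. Excursions into the complex plane, like those in the three-timescale simulation of Ref. [3], must shrink to zero with $\sigma$ when the coefficients are positive. If the critical filters are unique, as they are when $\nu$ has sufficiently narrow support [19], Theorem 1 applies as well.

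With infinitely many timescales the plateaus continue indefinitely. Let $h$ be the bounded harmonic function on $\{\operatorname{Re}p>0\}\setminus[c_-,c_+]$ that equals $1$ on $[c_-,c_+]$ and $0$ on the imaginary axis.

**Corollary 3.** *Suppose that $\nu$ has a density bounded above and away from zero on $[c_-,c_+]$, and that $1\notin[c_-,c_+]$. Put*

$$\chi=\frac{2}{1+h(1)}\in(1,2).$$

*For every $\epsilon>0$ and every sufficiently large fixed $\tau$, the probability that*

$$\tau^{-\chi-\epsilon}\le L(\theta(\tau\ell))\le\tau^{-\chi+\epsilon}$$

*tends to one as $\sigma\to0$, uniformly over widths $N\ge N_0(\tau,\epsilon)$.*

The proof is in Appendix E. The exponent does not depend on the shape of the density. It depends only on where the band of target rates lies relative to the leak rate of the neurons, which is $1$.

## VII. Discussion

We have shown that the single-outlier dynamics of Ref. [3] are the first stage of a sequence. On each plateau the network sits near a critical rational approximation of the target. The residual then sets the waiting time for the next mode through (3). The random bulk does not affect the leading-order waiting times of Theorem 1, but it supplies the direction of every mode after the first.

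Our results have limits. They concern $\sigma\to0$ and give no rate in $\sigma$, so they do not describe the escape paths seen at moderate $\sigma$. They control the weights for times of order $\log(1/\sigma)$; after that we know only that the loss cannot rise. For general mixtures with coefficients of both signs, Theorem 1 requires regularity, and we have not shown that it is typical. A theory for all such targets would have to allow for modes that are recruited and later abandoned.

## Appendix A: Balanced networks

We use two standard results throughout.

- **Łojasiewicz's theorem [20].** Near a critical point of an analytic function, all critical points have the same value. A gradient trajectory with an accumulation point converges to it.
- **The unstable manifold theorem [21].** Suppose that the linearization at an equilibrium has one simple positive eigenvalue and all others are at most zero. Then exactly two nonconstant orbits approach the equilibrium exponentially fast as $s\to-\infty$.

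**Proof of Lemma 1.** (a) For a balanced network, let $P$ project onto the Krylov space of $(A,u)$, and let $Q=I-P$. From $\operatorname{tr}\mu=0$ we get $|u|=|v|$. Hence

$$0=\operatorname{tr}(P\mu)=\|PAQ\|_F^2+|Qv|^2 .$$

So the range of $Q$ is disconnected from the input, the output and the other neurons. The same argument applies to $(A^\top,v)$. For fixed $Q$, such networks form a linear space to which the flow is tangent. A balanced orbit is therefore minimal at all times or at none.

Write a change of basis as $Oe^{G}$, with $O$ orthogonal and $G$ symmetric. The squared Euclidean norm of $(e^{tG}Ae^{-tG},e^{tG}u,e^{-tG}v)$ is a nonnegative combination of exponentials in $t$, so it is convex. Its derivative is $2\operatorname{tr}(G\mu)$, evaluated at the transformed network. Thus balanced networks minimize the norm. If the networks at $t=0$ and $t=1$ are both balanced, the function is constant. This forces $GA=AG$ and $Gu=0$, so $G=0$ by controllability.

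(b) The network $(A^\top,v,u)$ is balanced and has the same filter. By (a), it is the image of $(A,u,v)$ under an orthogonal matrix $J$. The matrix $J^\top$ performs the same change of basis, so $J=J^\top$. Finally $J=\mathcal O\mathcal C^{-1}$, where $\mathcal C$ and $\mathcal O$ are the Krylov matrices of $(A,u)$ and $(A^\top,v)$. This gives continuity.

(c) Put $q(z)=\det(z-A)$. Since $\oint R=0$, the gradient vanishes exactly when $\oint R\,\tilde v\tilde u^\top=0$. By minimality, the entries of $q\tilde u$ span the polynomials of degree at most $k$, and so do those of $q\tilde v$. Criticality thus means that $\oint Rp/q^2=0$ for all polynomials $p$ of degree at most $2k$. This holds exactly when $R/q^2$ has no poles.

Let $\psi=q\tilde u$. In $\mathcal B_k$ we have $q\tilde v=\tilde J\psi$, so at a critical point

$$M=(R/q^2)(0)\,\tilde J\psi(0)\psi(0)^\top.$$

The vector $\psi(0)$ lies in $\ker X$, and its entries are the maximal minors of $X$ up to sign. By the Cauchy–Binet formula, $|\psi(0)|^2=\det XX^\top$. ∎

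**Proof of Proposition 1.** Suppose inductively that $\theta_{k-1}$ is optimal among filters of degree at most $k-1$. Put $L'=L(\Theta_k(0))<L(\theta_{k-1})$. We claim that the stable balanced $k$-neuron networks with $L\le L'$ form a compact subset of $\mathcal B_k$.

Take a sequence of them. Their filters must have degree $k$. Write the transforms as $p_j/q_j$, where $q_j$ has a unit coefficient vector. Along a subsequence, the filters converge weakly in $L^2$ and $(p_j,q_j)\to(p,q)$. The weak limit is a stable filter with transform $p/q$ and loss at most $L'$, so it too has degree exactly $k$. The companion-form realizations therefore converge to a stable minimal network. By Lemma 1(a) the balanced realizations are bounded, and their limit points lie in $\mathcal B_k$. This proves the claim.

By Łojasiewicz's theorem, $\Theta_k$ converges to a critical point in $\mathcal B_k$. The weak-limit argument also shows that a best approximation of degree at most $k$ exists. Every such approximation has degree $k$ and is critical. By uniqueness, it is the filter of the limit of $\Theta_k$. ∎

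## Appendix B: Coupling between the outliers and the bulk

Call a family of networks *tame* if $\|\theta\|$ is bounded and $(z-A)^{-1}$ is bounded on and outside a fixed contour of the kind used in Section II. By the resolvent identity, $M$, $L$ and $\nabla L$ are bounded and Lipschitz on a tame family, with constants independent of $N$. Given a compact set of stable $k$-neuron networks, all networks sufficiently close to its isometric embeddings form a tame family.

Let $d_1\ge d_2\ge\cdots$ be the singular values of $Z=[X\ \ Y]$, with $d_{N+1}=0$. The *level-$k$ variables* are defined as follows. Let $P$ project onto the top $k$ left singular vectors of $Z$, and put

$$
Q=I-P,\qquad \tilde P=1\oplus P,\qquad x=d_k,\qquad y=\max(d_{k+1},\sigma).
$$

For $k=0$, take $P=0$ and $x=1$. Let $X_1=PX\tilde P$ and $Y_1=PY\tilde P$. Let $n$ and $m$ be continuously chosen unit vectors in the range of $\tilde P$ with $X_1n=Y_1m=0$. Set

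$$
\xi=Xn,\qquad \eta=Ym,\qquad H=QAQ,\qquad \rho=m^\top Mn .
$$

Finally, transport an orthonormal frame $U$ of the range of $P$ by $\dot U=\dot PU$. The *active network* is $\vartheta=(U^\top AU,U^\top u,U^\top v)$.

**Lemma 2.** *Suppose that a trajectory is tame, that $\|\mu\|=O(\sigma^2)$, and that $y/x$ is below a small constant. Then $n$ and $m$ are unique up to sign, and*

$$
QX=\xi n^\top+[0\ \ H]+O(y^2/x),\qquad QY=\eta m^\top+[0\ \ H^\top]+O(y^2/x), \tag{B1}
$$

$$
\dot\xi=\rho\eta+O(y^2/x),\quad \dot\eta=\rho\xi+O(y^2/x),\quad \dot H=O(y^2/x),\quad \dot P=O(y/x), \tag{B2}
$$

$$
\dot\vartheta=-\tfrac12\nabla L(\vartheta)+O(y),\qquad \mu(\vartheta)=O(y^2). \tag{B3}
$$

*The bounds are in operator norm, with constants independent of $N$, $\sigma$ and $x$. In particular, $y\le C(|\xi|+|\eta|+\|H\|+\sigma)$.*

*Proof.* The quantities $Qu$, $Qv$, $QA$ and $AQ$ have norm at most $y$. So $\theta$ is within $O(y)$ of $(PAP,Pu,Pv)$. The matrix $M$ of the latter network is supported on the range of $\tilde P$. Hence

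$$M=\tilde PM\tilde P+O(y). \tag{B4}$$

Let $\Gamma=ZZ^\top$, so that $XX^\top=(\Gamma+\mu)/2$ and $YY^\top=(\Gamma-\mu)/2$. Then $X_1X_1^\top$ and $Y_1Y_1^\top$ both equal $P\Gamma P/2+O(y^2)$. It follows that $X_1$ has rank $k$, and that its pseudoinverse satisfies $\|X_1^+\|\le2/x$ and $\|X_1^+Y_1\|\le2$. The same holds with $X$ and $Y$ exchanged.

Since $Q\Gamma P=0$, we have $QXX^\top P=Q\mu P/2=O(y^2)$. Therefore $QXX_1^\top=O(y^2)$. Multiplying on the right by $(X_1^+)^\top$ gives $QX(\tilde P-nn^\top)=O(y^2/x)$. This is the first part of (B1), and the second is symmetric.

Put $\Omega=Q\dot PP$, so that $\dot P=\Omega+\Omega^\top$. Differentiating $\Gamma P=P\Gamma$ and using (2) gives

$$
\Omega\Gamma-\Gamma\Omega=2\,QZ\begin{pmatrix}0&M^\top\\M&0\end{pmatrix}Z^\top P .
$$

Multiply on the right by the inverse of $\Gamma$ on the range of $P$. This yields $\|\Omega\|\le Cy/x+(y/x)^2\|\Omega\|$, so $\dot P=O(y/x)$. By (2) and (B4), $Q\dot AQ=O(y^2)$. The bound on $\dot H$ follows.

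Next, $\dot\xi=YMn+X\dot n$. Differentiating $P\xi=0$ and $\tilde Pn=n$ gives

$$P\dot\xi=O(y^2/x),\qquad X(I-\tilde P)\dot n=O(y^2/x).$$

The $P$-component of the equation for $\dot\xi$ is therefore $X_1\dot n=-Y_1Mn+O(y)$. Because $\dot n\perp n$, we get $\tilde P\dot n=X_1^+X_1\dot n=O(1)$. Now (B1) gives $QX\tilde P\dot n=O(y^2/x)$. Together with (B4), it also gives $QYMn=\rho\eta+O(y^2/x)$. This proves the equation for $\xi$, and the one for $\eta$ is symmetric.

For (B3), the columns of $\dot U$ lie in the range of $Q$, so the motion of the frame contributes $O(y^2/x)$. The Lipschitz bound on $\nabla L$ accounts for the remaining $O(y)$. Finally, $\mu(\vartheta)=U^\top(X_1X_1^\top-Y_1Y_1^\top)U=O(y^2)$. ∎

## Appendix C: Proofs of Theorems 1 and 2

### 1. Preliminaries on the reduced flow

By an *attractor* we mean a compact subset of $\mathcal B_k$, invariant under the flow and under $O(k)$, that uniformly attracts a neighborhood of itself in $\mathcal B_k$. It then uniformly attracts every compact subset of its basin.

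For Theorem 2, $\mathcal A_k$ is the attractor of Proposition 2; note that $\mathcal P_k$ is open in $\mathcal B_k$. For Theorem 1, let $\mathcal A_k=O(k)\theta_k$ and $\lambda_k^\pm=\lambda_k$. This set is an attractor because $L$ is a strict Lyapunov function near it, by regularity, Lemma 1(a) and Łojasiewicz's theorem. In both cases, for $k<K$,

$$0<\lambda_k^-\le J_{k+1}\Lambda\le\lambda_k^+\quad\text{at all critical points in }\mathcal A_k.$$

**Lemma 3.** *Let $\bar\vartheta$ lie in the basin of $\mathcal A_k$. There is a compact subset $\mathcal K$ of the basin with the following property. For each $\epsilon>0$ there are $\delta_0,S>0$ such that any path with*

$$|\vartheta(0)-\bar\vartheta|\le\delta_0,\qquad |\dot\vartheta+\tfrac12\nabla L(\vartheta)|+|\mu(\vartheta)|\le\delta_0$$

*stays within $\epsilon$ of $\mathcal K$, and within $\epsilon$ of $\mathcal A_k$ after time $S$.*

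*Proof.* Take a compact neighborhood $\mathcal N$ of $\mathcal A_k$ in the basin that contains $\bar\vartheta$. Let $\mathcal K$ be the closure of its forward orbit. Choose $S$ so that orbits from $\mathcal N$ are within $\epsilon/2$ of $\mathcal A_k$ after time $S$. Gronwall's inequality gives the claim on $[0,2S]$.

At time $S$ the path is near $\mathcal A_k$ and has $|\mu|\le\delta_0$. We may assume that $\epsilon$ is small. By compactness, the distance from $\vartheta(S)$ to $\mathcal N$ then tends to zero with $\delta_0$. So we can restart the comparison at times $S,2S,\dots$, with the same error each time. ∎

**Lemma 4.** *Let $\bar\vartheta\in\mathcal A_k$ have matrix $\bar J$ and null vector $n$. Let $\Theta$ be a balanced $(k+1)$-neuron network whose leading block is within $\epsilon$ of $\bar\vartheta$, and whose last diagonal weight has size at most $\epsilon$. Suppose that the first $k+1$ entries of the last rows of its $X$ and $Y$ are*

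$$\alpha\,(n+O(\epsilon))^\top\quad\text{and}\quad\alpha\,(J_{k+1}(1\oplus\bar J)n+O(\epsilon))^\top,\qquad 0<|\alpha|\le\epsilon .$$

*For small $\epsilon$ we have $\Theta\in\mathcal B_{k+1}$. Moreover $J(\Theta)-(\bar J\oplus J_{k+1})\to0$ uniformly as $\epsilon\to0$.*

*Proof.* Stability follows by continuity. Let $V=I_k\oplus\alpha$. The matrix $[V^{-1}u\ \ V^{-1}AV]$ is within $O(\epsilon)$ of

$$\begin{pmatrix}\bar X&0\\ n^\top&0\end{pmatrix},$$

where $\bar X$ belongs to $\bar\vartheta$. This limiting pair is controllable by the Hautus test [16]. At $z\ne0$ the test follows from controllability of $\bar\vartheta$. At $z=0$ it follows because $n$ is orthogonal to the rows of $\bar X$.

Likewise, $(V^{-1}A^\top V,V^{-1}v)$ is within $O(\epsilon)$ of the image of the same limiting pair under $\bar J\oplus J_{k+1}$. So $\Theta$ is minimal, and

$$V^{-1}J(\Theta)V=(V^{-1}\mathcal O)(V^{-1}\mathcal C)^{-1}=(\bar J\oplus J_{k+1})+O(\epsilon).$$

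Conjugation by $V$ leaves the diagonal blocks unchanged. Since $J(\Theta)$ is orthogonal, its off-diagonal blocks tend to zero. ∎

### 2. Removing the randomness

Condition on $u_0$, $v_0$, and on $A_0e_j$ and $A_0^\top e_j$ for $j<k$. By induction and Gaussian conditioning, the compression of $A_0$ to the range of $\Pi_{k-1}^\perp$ still has independent $\mathcal N(0,1/N)$ entries. Hence $N|b_{k+1}|^2/2$ is chi-squared with $N-k$ degrees of freedom. The same is true for $k=0$.

Also, $\|(A_0,u_0,v_0)\|$ has bounded expectation. So for some $C_0$ independent of $N\ge K$, the event

$$\|(A_0,u_0,v_0)\|\le C_0,\qquad |b_k|\ge1/C_0\quad(k\le K)$$

has probability at least $1-\epsilon$.

Take any sequence of widths and initializations in this event, with $\sigma\to0$. It suffices to prove the conclusions along a subsequence, since a failure of either theorem would give a sequence along which they always fail. Below, $o(1)$ refers to this sequence. Constants may depend on subsequences already chosen, but not on $\sigma$ or $N$.

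### 3. Induction over the modes

We construct times $T_k$ at which the level-$k$ variables satisfy the following conditions.

- **(H1)** $y=O(\sigma)$, and $\vartheta$ converges to a point in the basin of $\mathcal A_k$. In the frame $U$, the limiting null vectors obey $m=J_k\tilde Jn$.
- **(H2)** $P=\Pi_k+o(1)$ and $H=\sigma\Pi_k^\perp A_0\Pi_k^\perp+o(\sigma)$.
- **(H3)** If $k<K$, then $\xi+J_kJ_{k+1}\eta=\sigma e^{O(1)}b_{k+1}+o(\sigma)$.

For $k=0$ we have $n=m=(1,0)^\top$, $\xi=u$, $\eta=v$ and $H=A$, so these hold at $T_0=0$. Assume them for some $k<K$. Put

$$
\iota=J_kJ_{k+1},\qquad \zeta_\pm=\xi\pm\iota\eta,\qquad w(s)=\sigma\exp\int_{T_k}^s\iota\rho .
$$

Let $T_{k+1}$ be the first time at which $w=\delta$, where $\delta$ is a small constant.

**Step 1: the plateau.** Work on the maximal interval starting at $T_k$ on which $w\le\delta$ and $y\le C_1w$. If $C_1\delta$ is small, (B3) and Lemma 3 keep $\vartheta$ near a compact subset $\mathcal K$ of the basin. So the trajectory remains tame, $x$ is bounded below, and Lemma 2 continues to apply.

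Near $\mathcal K$, the vector $m$ is close to $\pm\tilde Jn$, where $J$ is taken at a nearest point of $\mathcal K$. By continuity the sign remains $J_k$.

Let $|\dot\theta|$ be the Euclidean speed. Since $\int|\dot\theta|^2ds\le L(\theta(0))$, the times at which it exceeds a given positive threshold have bounded total length. At all other times $\nabla L(\vartheta)$ is small, provided the threshold and $y$ are small. Then $\vartheta$ is near a critical point of $\mathcal K$, which must lie in $\mathcal A_k$. By Lemma 1(c), $\iota\rho$ is close to the value of $J_{k+1}\Lambda$ there. As $|\rho|\le C$ always, we obtain

$$
w(s')\le Ce^{-\beta(s-s')}w(s)\qquad(s'\le s), \tag{C1}
$$

with $\beta=\lambda_k^-/2$ and $C$ independent of $C_1$ and $\delta$.

By (B2), $\dot\zeta_\pm=\pm\iota\rho\,\zeta_\pm+O(C_1^2w^2)$. Variation of constants and (C1) give

$$
\begin{aligned}
\zeta_+&=\frac w\sigma\,\zeta_+(T_k)+O(C_1^2w^2),&\qquad \zeta_-&=O(\sigma+C_1^2w^2),\\
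H&=H(T_k)+O(C_1^2w^2),& P&=P(T_k)+O(C_1w).
\end{aligned} \tag{C2}
$$

Since $\sigma\le Cw$, Lemma 2 yields $y\le C(w+C_1^2w^2)$. Choose $C_1$ large and then $\delta$ small, so that this is at most $C_1w/2$. The interval therefore extends to $T_{k+1}$, which is finite by (C1). From now on we absorb $C_1$ into the constants.

By (C1), $y$ also exceeds any given positive threshold only for a bounded time. So for each $\epsilon'>0$, we have $\iota\rho\in[\lambda_k^--\epsilon',\lambda_k^++\epsilon']$ outside a set of times of bounded length. The integral of $\iota\rho$ over $[T_k,T_{k+1}]$ is $\ell+\log\delta$. Hence

$$
\frac1{\lambda_k^+}-o(1)\le\frac{T_{k+1}-T_k}{\ell}\le\frac1{\lambda_k^-}+o(1). \tag{C3}
$$

**Step 2: the couplings of the new neuron.** The errors in (C2) eventually exceed $\sigma$, so we pass to level $k+1$ before they do. Let $s_1$ be the first time at which $w=\sigma^{2/3}$. Primes will denote level-$(k+1)$ variables.

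On $[s_1,T_{k+1}]$, equations (B1) and (C2) give

$$QZ=\tfrac12\zeta_+[\,n^\top\ \ \iota m^\top]+O(\sigma+w^2).$$

By (H3), $|\zeta_+|\asymp w$. Thus $x'\asymp w$ and $y'=O(\sigma+w^2)$. Put $\varphi=w+\sigma/w$, which is small on this interval. Then $y'/x'=O(\varphi)$, so Lemma 2 applies at level $k+1$. Moreover $P'=P+ee^\top$, where $e=\zeta_+/|\zeta_+|+O(\varphi)$ is the top left singular vector of $QZ$.

We now locate $n'$. Identify $e$ with $(0,e)$, and put $\bar n=e-X_1^+PAe=e+O(w)$. Then $PX\bar n=0$ and

$$e^\top X\bar n=e^\top He+O(w^2)=O(\sigma+w^2).$$

Since $\|X_1'^+\|=O(1/w)$, we can orient $n'$ so that $n'=e+O(\varphi)$. In the same way $m'=e+O(\varphi)$. By (B4), $Me=O(w)$, and so $\rho'=O(\varphi)$. Using (C1),

$$
\int_{s_1}^{T_{k+1}}|\rho'|\,ds\le C,\qquad \int_{s_1}^{T_{k+1}}\frac{ds}{x'}\le C\sigma^{-2/3}. \tag{C4}
$$

At time $s_1$ we have $w^2=o(\sigma)$, $\varphi=o(1)$ and $y'=O(\sigma)$. Then (C2), (H2) and (H3) give $e=e_{k+1}+o(1)$, and they give (H2) at level $k+1$. Also $\xi'=Q'Xn'=Q'He+o(\sigma)$, and similarly for $\eta'$. Hence at $s_1$,

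$$
\xi'\pm\eta'=\sigma\,\Pi_{k+1}^\perp(A_0\pm A_0^\top)e_{k+1}+o(\sigma).
$$

Now integrate (B2) at level $k+1$ from $s_1$, for as long as $y'\le C_2\sigma$. By (C4), $P'$ changes by $O(C_2\sigma^{1/3})$ and $H'$ by $O(C_2^2\sigma^{4/3})$. The vectors $\xi'\pm\eta'$ are multiplied by $\exp(\pm\int\rho')=e^{O(1)}$, up to errors $O(C_2^2\sigma^{4/3})$.

By the last bound in Lemma 2, the inequality $y'\le C_2\sigma$ persists up to $T_{k+1}$ if $C_2$ is large. This proves (H2) and (H3) at $T_{k+1}$, as well as $y'=O(\sigma)$.

**Step 3: the new orbit.** Pass to a subsequence along which $\vartheta'(T_{k+1})$, in the frame $[U\ \ e]$, converges. Call the limit $\Theta(0)$. It is balanced by (B3).

By Lemma 3, its leading block is as close to $\mathcal A_k$ as we like when $\delta$ is small. By (B1) and (C2), its last rows have the form required in Lemma 4, with $\alpha=\lim e^\top\xi\asymp\delta$. Here we use $e^\top\eta=\iota\,e^\top\xi+O(\sigma+\delta^2)$ and $\iota m\approx J_{k+1}\tilde Jn$.

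So $\Theta(0)\in\mathcal B_{k+1}$, and its matrix $J'$ is close to $\bar J\oplus J_{k+1}$. The limiting null vectors are both close to the last basis vector. This fixes their relative sign as $m'=J_{k+1}\tilde J'n'$.

By (B3), $\vartheta'(T_{k+1}+s)$ converges to the exact orbit $\Theta(s)$, locally uniformly for $s\le0$. It remains to show that $\Theta(0)$ lies in the basin of $\mathcal A_{k+1}$.

For Theorem 2, $J'$ is an involution close to $I$, so $J'=I$. Thus $\Theta(0)\in\mathcal P_{k+1}$, which is the basin.

For Theorem 1, (C1) places $\Theta(s)$ within $Ce^{\beta s}$ of an embedded $k$-neuron network. By Lemma 3, that network approaches $O(k)\theta_k$ as $s\to-\infty$. Hence $L(\Theta(s))\to L(\theta_k)$. Local minimality of $\theta_k$ gives $L(\Theta(s))\ge L(\theta_k)-Ce^{\beta s}$ for very negative $s$. Therefore

$$
\int_{-\infty}^s|\dot\Theta|^2=\tfrac12\big[L(\theta_k)-L(\Theta(s))\big]\le Ce^{\beta s}.
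$$

Applying the Cauchy–Schwarz inequality on unit intervals shows that $\Theta$ converges exponentially fast, as $s\to-\infty$, to an orthogonal image of $\theta_k\oplus0$. It is not constant, because $\Theta(0)$ is minimal. By the unstable manifold theorem, $\Theta$ equals $\Theta_{k+1}$ up to an orthogonal change of basis and a time shift. By regularity it lies in the basin. This proves (H1) and completes the induction.

### 4. Conclusion

Let $\lambda_K^+$ be the largest value of $|\Lambda|$ at critical points of $\mathcal A_K$. Fix $\tau$ and $\epsilon'>0$ with $\tau\lambda_K^++\epsilon'<1$. On $[T_K,T_K+\tau\ell]$, while $y\le\sigma^{\epsilon'}$, the argument of Step 1 gives $\int|\rho|\le(\tau\lambda_K^++o(1))\ell$. Lemma 2 and Gronwall's inequality then give

$$y\le\sigma^{1-\tau\lambda_K^+-o(1)}.$$

So $y\le\sigma^{\epsilon'}$ on the whole interval, and $P=\Pi_K+o(1)$ there by (B2).

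Now fix $\epsilon>0$ and take $S$ large. For $k<K$, Lemma 3, (C1) and (C2) show that eventually

$$D_k(\theta(s),\mathcal A_k)\le\epsilon\quad\text{on }[T_k+S,\,T_{k+1}-S].$$

For $k=0$ this holds from $s=0$. For $k=K$ it holds on $[T_K+S,T_K+\tau\ell]$.

On $|s-T_k|\le S$ we have $y=O(\sigma)$ and $P=\Pi_k+o(1)$. By (B3), $D_k(\theta(s),\Theta(s-T_k))\to0$ there, where $\Theta$ is the orbit from Step 3. Together with (C3), this proves Theorem 2.

For Theorem 1, shift each $T_k$ by a constant so that the orbit is $\Theta_k$. For large $S$, this orbit is within $\epsilon$ of $\theta_{k-1}\oplus0$ before time $-S$, and within $\epsilon$ of $\theta_k$ after time $S$. The estimates above then cover all $s$ with $s/\ell\in I_k$. Since $\epsilon$ is arbitrary, Theorem 1 follows. ∎

## Appendix D: The reduced flow for positive mixtures

Here we prove Proposition 2.

### 1. Critical points

The error formula below is classical for functions of the form (7); see Ref. [19]. Let $\bar\nu=\nu-\sum_ia_i\delta_{\kappa_i}$, so that $\hat r(p)=\int d\bar\nu(c)/(p+c)$.

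Criticality means $\hat r(\kappa_i)=\hat r'(\kappa_i)=0$ for all $i$. So $\bar\nu$ annihilates every rational function that vanishes at infinity and whose only poles are at the $-\kappa_i$, of order at most two. One such function of $c$ is $[1-B(p)^2B(c)^2]/(p+c)$, because $B(-p)=1/B(p)$. Hence

$$
\hat r(p)=B(p)^2\int\frac{B(c)^2\,d\nu(c)}{p+c}. \tag{D1}
$$

Together with (3) and $L=\int\hat r\,d\bar\nu$, this gives (8).

The same annihilation property shows that $\prod_i(c-\kappa_i)$ is orthogonal to all polynomials of lower degree with respect to $\prod_i(c+\kappa_i)^{-2}d\nu(c)$. For $k<n_\star$, its zeros therefore lie in $[c_-,c_+]$.

Now fix $k\le n_\star$. By (D1), a critical filter of degree below $k$ has $\hat r>0$ on $[0,\infty)$, apart from zeros of order exactly two at its rates. It also has $r(0)=\int B^2d\nu\ge r_*$ for a constant $r_*>0$, by compactness of $[c_-,c_+]$.

### 2. A function that detects degeneration

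We must rule out vanishing amplitudes, merging rates, and rates that tend to $0$ or $\infty$. Let $g=|\dot\vartheta|$ be the Euclidean speed, and use square brackets for divided differences. In an eigenbasis of $A$,

$$\dot u_i=\hat r(\kappa_i)u_i,\qquad \dot A_{ij}=-u_iu_j\,\hat r[\kappa_i,\kappa_j],\qquad a_i=u_i^2.$$

So $\sqrt{a_i}\,|\hat r(\kappa_i)|\le g$ and $a_i|\hat r'(\kappa_i)|\le g$. First-order perturbation theory gives

$$
\dot\kappa_i=a_i\hat r'(\kappa_i),\qquad 
\dot a_i=2a_i\hat r(\kappa_i)+2a_i\sum_{j\ne i}a_j\frac{\hat r(\kappa_i)-\hat r(\kappa_j)}{(\kappa_i-\kappa_j)^2}.
$$

Define

$$
\Delta=\prod_ia_i\prod_{i<j}(\kappa_i-\kappa_j)^2,\qquad E=\sum_i\big(\kappa_i^2+\tfrac34a_i\big),\qquad 
\Psi=\log\Delta+2k\sum_i\log\kappa_i-\frac{12k}{r_*}E .
$$

The superlevel sets of $\Psi$ are compact in $\mathcal P_k$, so $\Psi$ is bounded above. Differentiating,

$$
\frac d{ds}\log\Delta=2\sum_i\hat r(\kappa_i)+2\sum_{i\ne j}a_j\,\hat r[\kappa_j,\kappa_j,\kappa_i],\qquad 
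\hat r[\kappa_j,\kappa_j,\kappa_i]=\int\frac{d\bar\nu(c)}{(\kappa_j+c)^2(\kappa_i+c)}, \tag{D2}
$$

$$
\dot E=2\sum_ia_i\big(\kappa_i\hat r'(\kappa_i)+\tfrac34\hat r(\kappa_i)\big). \tag{D3}
$$

We work on a fixed sublevel set of $L$. There $a_i^2/(2\kappa_i)\le\|f\|_2^2\le C$. Also $g\ge\dot\kappa_i\ge a_i^2/(4\kappa_i^2)-Ca_i$. Hence

$$a_i/\kappa_i\le C\min\big(\kappa_i^{-1/2},\ \sqrt g+\kappa_i\big). \tag{D4}$$

Put $G_l=\sum_ja_ja_l/[(\kappa_j+\kappa_l)^2\kappa_l]$. The term $-a_l\delta_{\kappa_l}$ of $\bar\nu$ contributes at least $-2k(a_l/\kappa_l+G_l)$ to (D2). On the other hand, $\dot\kappa_l/\kappa_l\ge G_l-Ca_l/\kappa_l$. So

$$
\text{(contribution of }-a_l\delta_{\kappa_l}\text{ to (D2))}+2k\,\dot\kappa_l/\kappa_l\ \ge\ -Ca_l/\kappa_l. \tag{D5}
$$

The contribution of $\nu$ to (D2) is positive. In (D3), the part $-f$ of $r$ contributes $-\|f\|_2^2/2$, and the part $f_\star$ contributes at most $\frac32\langle f,f_\star\rangle\le C$. Combining these bounds,

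$$\dot\Psi\ge-C(1+\sqrt g). \tag{D6}$$

Since $\int g^2ds<\infty$, orbits exist in $\mathcal P_k$ for all positive times.

**Claim.** On each sublevel set of $L$, outside some compact subset of $\mathcal P_k$,

$$\dot\Psi\ge\frac{1}{C(1+\max_i\kappa_i)}-Cg. \tag{D7}$$

*Proof.* Otherwise there is a sequence of networks that leaves every compact set and violates (D7) with constants $C\to\infty$. By (D6), $g\to0$ along it. Pass to a subsequence on which each $\kappa_i$ converges in $[0,\infty]$. Call the mode *slow*, *middle* or *fast* according as the limit is $0$, finite and positive, or $\infty$.

By (D4), slow and fast modes have $a_i/\kappa_i\to0$. We may assume that the middle amplitudes converge. The middle modes then converge to a filter $f_\infty$, with residual $r_\infty$, and $\hat r\to\hat r_\infty$ locally uniformly in the right half-plane. Since $g\to0$, the filter $f_\infty$ is critical. Its degree $d$ is less than $k$, because the sequence leaves every compact set.

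Let $\Sigma=\sum_{\rm fast}a_i/\kappa_i$. In (D3), the terms whose index is not fast are $O(g)$. For the fast terms, write $r=r_0-f_{\rm fast}$, where $f_{\rm fast}$ is the sum of the fast modes. The part $-f_{\rm fast}$ contributes $-\|f_{\rm fast}\|_2^2/2\le0$. For the other part, as $p\to\infty$,

$$p\,\hat r_0'(p)+\tfrac34\hat r_0(p)=-\frac{r_0(0)}{4p}+O(p^{-2}),\qquad r_0(0)\to r_\infty(0)\ge r_*.$$

Hence, eventually,

$$\dot E\le-\tfrac14r_*\Sigma+O(g). \tag{D8}$$

*Case 1: there is a slow mode, or there are more than $d$ middle modes.* Apply (D5) to the slow and fast modes. For middle modes, $\dot\kappa_l/\kappa_l=O(g)$. With (D8), this shows that $\liminf\dot\Psi$ is at least

$$2\sum_i\hat r_\infty(\kappa_i)+2\sum_{j\ \rm middle}\ \sum_{i\ne j}a_j\,\hat r_\infty[\kappa_j,\kappa_j,\kappa_i],$$

evaluated at the limiting rates and amplitudes. Terms with $\kappa_i=\infty$ are zero, and every term is nonnegative by (D1).

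If some finite limiting rate is not a rate of $f_\infty$, the first sum is positive. Otherwise two modes converge to the same rate of $f_\infty$, one of them with positive limiting amplitude. Then the second sum is positive, since $\hat r_\infty''>0$ there. In either case $\liminf\dot\Psi>0$, a contradiction.

*Case 2: there are exactly $d$ middle modes, and the others are fast.* The middle rates stay separated and their amplitudes are bounded below. So $\hat r$ and $\hat r'$ are $O(g)$ at those rates. For fast $i$,

$$\hat r(\kappa_i)\ge\frac{r_*}{2\kappa_i}-\Sigma,\qquad |\hat r(\kappa_i)|\le\frac C{\kappa_i}+\Sigma .$$

The terms of the double sum in (D2) are bounded as follows:

- If $i$ and $j$ are middle, the term is $O(g)$.
- If $j$ is middle and $i$ is fast, it is $O(g+|\hat r(\kappa_i)|/\kappa_i^2)$.
- If $j$ is fast, it is $O(a_j/\kappa_j^2)=o(\Sigma)$.

Therefore

$$\frac d{ds}\log\Delta\ge\frac{r_*}{2}\sum_{\rm fast}\frac1{\kappa_i}-3k\Sigma-O(g).$$

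Also $\sum_i\dot\kappa_i/\kappa_i=O(g)$. By (D8), the last term of $\Psi$ cancels $-3k\Sigma$. This gives (D7) with a fixed constant, again a contradiction. ∎

### 3. Convergence and the attractor

Critical points have $\dot\Psi=g=0$ and $L\le\|f_\star\|_2^2$. By the claim, they form a compact set.

Along any orbit, $\int g^2<\infty$ implies $\int_0^sg=o(\sqrt s)$. In particular $\max_i\kappa_i=O(1+\sqrt s)$. If the orbit eventually avoided the compact set in the claim, integrating (D7) would give $\Psi(s)\ge\sqrt s/C-o(\sqrt s)$. This is impossible because $\Psi$ is bounded above. So the orbit has an accumulation point in $\mathcal P_k$, and it converges by Łojasiewicz's theorem.

Let $\mathcal N$ be a compact $O(k)$-invariant neighborhood of the critical set. Every orbit is in the interior of $\mathcal N$ at some time $s\ge1$. By compactness, this time can be bounded uniformly over any compact set of initial points. Hence the forward orbit of $\mathcal N$ is compact and absorbs every compact set. Its $\omega$-limit set is the required $\mathcal A_k$. ∎

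## Appendix E: The exponent of the learning curve

We use the following theorem on orthogonal polynomials with varying weights [22,23]. Let $\nu$ be as in Corollary 3, and let continuous functions $V_k$ converge uniformly to $V$ on $[c_-,c_+]$. Let $q_k$ be the monic orthogonal polynomial of degree $k$ for $e^{-2kV_k}d\nu$. Then the normalized zero distributions of $q_k$ converge to a probability measure $\pi$, and

$$\Big(\int q_k^2e^{-2kV_k}d\nu\Big)^{1/k}\to e^{-2F}.$$

The measure $\pi$ and constant $F$ are such that $V(c)-\int\log|c-\kappa|\,d\pi(\kappa)$ is at least $F$ quasi-everywhere on the interval, and at most $F$ on the support of $\pi$.

The resulting decay rate of the approximation error is known [24]. We derive it together with the decay rate of $\Lambda$.

**Proof of Corollary 3.** Choose any critical point in $\mathcal P_k$ for each $k$. Pass to a subsequence on which $k^{-1}\sum_i\delta_{\kappa_i}\to\pi$. By Appendix D.1, the theorem applies with $V_k(c)=k^{-1}\sum_i\log(c+\kappa_i)$. Thus the Green potential

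$$\int\log\Big|\frac{p+\kappa}{p-\kappa}\Big|\,d\pi(\kappa)$$

of the right half-plane is at most $F$ on the support of $\pi$, and at least $F$ quasi-everywhere on $[c_-,c_+]$. By the maximum principle for Green potentials, it is at most $F$ everywhere. It therefore equals $Fh(p)$ off the interval. Since $\pi$ has mass one, $F>0$ is the same for all subsequences. It follows that

$$
\int B^2d\nu=e^{-2Fk+o(k)},\qquad |B(1)|=e^{-Fh(1)k+o(k)} .
$$

The prefactor of $\Lambda$ in (8) is $B(1)^2\big[1+\sum_ia_i/(1-\kappa_i)^2\big]$. The bracket is bounded, because $1\notin[c_-,c_+]$ and $(\sum_ia_i)^2\le2c_+\|f\|_2^2\le2c_+\|f_\star\|_2^2$. The critical points were arbitrary, so

$$
L_k^\pm=e^{-4Fk+o(k)},\qquad \lambda_k^\pm=e^{-2F(1+h(1))k+o(k)} .
$$

By Theorem 2 and monotonicity of the loss, the following hold with probability tending to one:

- If $\tau>\sum_{j<k}1/\lambda_j^-$, then $L(\theta(\tau\ell))\le L_k^++o(1)$.
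- If $\tau<\sum_{j\le k}1/\lambda_j^+$, then $L(\theta(\tau\ell))\ge L_k^--o(1)$.

Both sums equal $e^{2F(1+h(1))k+o(k)}$. Eliminating $k$ gives the exponent $2/(1+h(1))$. ∎
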